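# Agnostic Learning of Disjunctions with Approximation Ratio Below $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic learning of disjunctions, the learner receives labeled examples from an arbitrary distribution on $\{0,1\}^n\times\{0,1\}$ and must compete with the error $\mathrm{opt}$ of the best disjunction. Since the work of Awasthi, Blum and Sheffet (2010), the best guarantee known in polynomial time has been roughly $n^{1/3}\cdot\mathrm{opt}+\epsilon$. It has been open whether weak learning is possible when $\mathrm{opt}=n^{-1/4}$. We answer this question affirmatively with a polynomial-time algorithm whose error is $O(n^{0.245})\cdot\mathrm{opt}+\epsilon$. The algorithm selects weak hypotheses from a dictionary that is built from unlabeled data. It is improper, and under the Dense-versus-Random conjecture no proper learner has the same guarantee.

## 1 Introduction

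Disjunctions are among the easiest concepts to learn from correct labels. When a small fraction of the labels may be wrong in an arbitrary way, much less is known. An efficient algorithm that matches the error of the best disjunction would also learn DNF formulas (Kearns et al., 1994), and is not believed to exist. The natural question is then how large a multiple of the optimal error an efficient learner must pay.

The set cover algorithm of Peleg (2007) gives a multiple of roughly $n^{1/2}$. Awasthi et al. (2010) reduced this to $n^{1/3+\alpha}$ for every fixed $\alpha>0$. They asked whether their bound can be improved, for instance to weak learning when the optimal error is $n^{-1/4}$. To our knowledge, the exponent $1/3$ has not been lowered since.

We obtain the exponent $0.245$. If individual variables are useless as predictors, then the variables of the best disjunction must occur together unusually often, and this can be observed without labels. We study the neighborhoods of these variables in the resulting correlation graph. One counting argument gives the exponent $1/4$. A second shows that any instance on which the first is nearly tight contains a smaller instance that is easier to learn.

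### 1.1 Notation

Let $\mathcal X=\{0,1\}^n$, and let $D$ be a distribution of a pair $(X,Y)\in\mathcal X\times\{0,1\}$. For $A\subseteq\mathcal X$ define
$$
P(A)=\Pr(X\in A,\ Y=1),\qquad N(A)=\Pr(X\in A,\ Y=0),\qquad \mu(A)=P(A)+N(A).
$$
The measures $P$ and $N$ are not normalized, and $\mu$ is the marginal distribution of $X$. The error of a classifier $h$ is $\mathrm{err}_D(h)=\Pr(h(X)\ne Y)$. The smallest error of a disjunction of literals is $\mathrm{opt}(D)$.

By adding a variable for each negated literal, we may restrict attention to monotone disjunctions $\bigvee_{j\in S}x_j$. We fix a large integer constant $q$, chosen in the proof of Theorem 1. By adding variables that are always zero, we may assume
$$
n=\lambda^q,
$$
where $\lambda$ is an integer that is sufficiently large in terms of $q$. These two steps increase $n$ by at most a constant factor.

We write $u\lesssim v$ if $u\le\lambda^{O(1)}v$, where the exponent is an absolute constant that *does not depend on $q$*. The factor hidden by this notation is therefore $n^{O(1/q)}$.

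### 1.2 Objective

A learner has *approximation ratio* $\alpha(n)$ if, for every $D$ and all $\epsilon,\delta>0$, it outputs with probability at least $1-\delta$ a classifier $h$ satisfying
$$
\mathrm{err}_D(h)\le\alpha(n)\,\mathrm{opt}(D)+\epsilon.
$$
The learner sees independent examples from $D$. Its running time, and the time to evaluate $h$, must be polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. The learner is *proper* if $h$ is always a disjunction.

### 1.3 Contributions

We give a learner with approximation ratio $O(n^{0.245})$. When $\mathrm{opt}(D)\le n^{-1/4}$, its error is at most $o(1)+\epsilon$, which settles the question above. The guarantee also holds when an adversary replaces a small fraction of the examples, including their features. Finally, the exponent is below the conjectured limit of $1/4$ for proper learners, so the result gives a conditional polynomial separation between proper and improper approximation ratios.

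### 1.4 Outline

Section 2 defines the dictionary and states that it contains a weak hypothesis. Section 3 reviews related work. Section 4 presents the estimates behind the weak learning result, and Section 5 derives the approximation guarantee. Section 6 concludes. The appendices contain a comparison with proper learning and the proofs.

## 2 A Dictionary Built from Unlabeled Data

A *view* is a family $V=(F_j)_{j\in J}$, where $J\subseteq\{1,\dots,n\}$ and $F_j\subseteq\{x:x_j=1\}$. Its *size* is $|J|$. The *initial view* has $J=\{1,\dots,n\}$ and $F_j=\{x:x_j=1\}$. A pair $(x,j)$ with $x\in F_j$ is an *incidence*.

All thresholds are taken from the grid
$$
\mathcal T=\{0\}\cup\{\lambda^z:\ z\in\mathbb Z,\ n^{-10q}\le\lambda^z\le n\}.
$$
Its cardinality $g$ depends only on $q$. For $t\in\mathcal T$, define
$$
G_t(j)=\{l\in J:\ \mu(F_j\cap F_l)\ge t\},\qquad d_t(x,j)=|\{l\in G_t(j):\ x\in F_l\}|.
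$$
Note that $l\in G_t(j)$ if and only if $j\in G_t(l)$, and that $d_0(x,j)$ is the number of sets containing $x$. The *statistics* of an incidence $(x,j)$ are the $g+1$ numbers $\mu(F_j)$ and $d_t(x,j)$, $t\in\mathcal T$.

We use three operations on views.

- **Trim.** Choose a cap in $\mathcal T$ for each of the $g+1$ statistics. Simultaneously delete all incidences for which some statistic exceeds its cap. The index set is unchanged.
- **Focus$(i,t)$.** Pass to the view $(F_j)_{j\in G_t(i)}$.
- **Condition$(i,t)$.** Pass to the view $(F_j\cap F_i)_{j\in G_t(i)}$.

A *round* consists of at most $g^2$ trims, followed by at most one Focus or Condition operation. A view produced from the initial view by $k$ rounds has *depth* $k$. We regard the depth as part of the view.

The *dictionary* $\mathcal A(\mu)$ consists of $\mathcal X$ and all sets $F_j$ that occur in views of depth at most $q+2$. There are $O(n)$ choices in each round, so the dictionary has polynomial size. If $\mu$ is given as a weighted sample, the dictionary can be constructed in polynomial time.

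Each member of the dictionary is described by $O(n^2)$ bits, regardless of the sample size. For each of the constantly many operations that produce it, we record the parameters, the graphs $G_t$, and the indices whose mass exceeds the cap. Membership of any $x\in\mathcal X$ can be decided from this description in polynomial time.

Let $\tau=n^{-11q}$.

**Theorem 1.** *There is a constant $q$ such that the following holds for all sufficiently large $n=\lambda^q$. If some monotone disjunction has error at most $n^{-0.245}$ under $D$, then some $A\in\mathcal A(\mu)$ satisfies*
$$
|P(A)-N(A)|>\tau.
$$

The idea is as follows. Suppose that no such set exists. Then every relevant variable occurs about as often on negative examples as on positive ones. All its negative occurrences lie among the few examples that the disjunction misclassifies, so the relevant variables are strongly correlated. Hence some neighborhood $G_t(i)$ contains many of them.

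If they made up a large fraction of that neighborhood, trimming it would separate the labels. The neighborhoods must therefore contain many other variables. Each of these also occurs often on misclassified examples, and those examples have room for only so many variables.

## 3 Related Work

**Polynomial-Time Approximation.** The closest work is that of Awasthi et al. (2010). Their weak learner uses negative examples to select subsets of the variables, and separates examples according to how many of these variables they contain. They then apply boosting. We follow this overall plan, and our trims generalize their counting tests. The correlation neighborhoods, and the estimates of Section 4, are what lead to the smaller exponent.

**Red-Blue Set Cover.** Proper agnostic learning of disjunctions is closely related to covering all blue elements of a set system while covering few red ones. For $n$ sets, Peleg (2007) gives a ratio of about $n^{1/2}$, and Chlamtáč et al. (2023) give about $n^{1/3}$. The latter authors also show that a ratio of $n^{1/4-\alpha}$ is impossible under the Dense-versus-Random conjecture, by a reduction from the Minimum $k$-Union problem studied by Chlamtáč et al. (2017). Our algorithm does not produce a cover, so it is consistent with that bound. See Appendix A.

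**Subexponential Algorithms.** For constant $\epsilon$, error $\mathrm{opt}+\epsilon$ can be reached in time $2^{\tilde O(\sqrt n)}$ (Kalai et al., 2008), and in time $2^{\tilde O(n^{1/3})}$ (Diakonikolas et al., 2025; Chen et al., 2025). Diakonikolas et al. (2025) also obtain ratio $\alpha$ in time $2^{\tilde O(n^{1/3}\alpha^{-2/3})}$. At $\alpha=n^{0.245}$, this is $2^{\tilde O(n^{0.17})}$.

**Hardness.** Feldman et al. (2009) show that it is NP-hard to weakly learn an almost consistent disjunction if the hypothesis must be a halfspace. Daniely and Shalev-Shwartz (2016) rule out error $\mathrm{opt}+\epsilon$ for arbitrary hypotheses under an assumption on random constraint satisfaction problems. Neither result excludes a small polynomial ratio.

**Techniques.** Searching through neighborhoods for a denser subinstance is familiar from algorithms for dense subgraphs (Bhaskara et al., 2010). Our averaging argument for the Condition operation resembles dependent random choice (Fox and Sudakov, 2011). The boosting step is standard (Impagliazzo, 1995; Gavinsky, 2003; Kalai and Kanade, 2009), and we include its proof for completeness.

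## 4 Analysis of the Dictionary

Fix a monotone disjunction with variable set $S$. For a view $V$ of depth $k$, define
$$
U(V)=\bigcup_{j\in J\cap S}F_j,\qquad M(V)=\frac{P(U(V))}{N(U(V))+n^{-k-1}}.
$$
We call $M(V)$ the *gain* of $V$. A disjunction of small error gives the initial view a large gain. Our goal is to bound the gain when the dictionary contains no weak hypothesis.

### 4.1 Assumptions

Throughout this section we assume the following.

**(A)** Every $A\in\mathcal A(\mu)$ satisfies $|P(A)-N(A)|\le\tau$.

In particular,
$$
A\in\mathcal A(\mu),\quad \mu(A)\ge n^{-10q}\quad\Longrightarrow\quad N(A)\ge\mu(A)/3. \tag{1}
$$

We also fix a view $V$ of depth $k\le q$, size $m$ and gain $M\ge1$. Write
$$
U=U(V),\qquad b=N(U)+n^{-k-1},
$$
so that $P(U)=Mb$. Let $\beta=4.09$. The second of our two estimates uses one more assumption.

**(B)** Every view $V'$ obtained from $V$ in one round satisfies $M(V')\le\lambda M\,(m'/m)^{1/\beta}$, where $m'$ is the size of $V'$.

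In the proof of Theorem 1, we obtain **(B)** by an extremal choice of $V$.

### 4.2 Regular Views

A *witness set* for a view is a set $C\subseteq\mathcal X$ with $P(C)>0$, together with a map $j:C\to J\cap S$ such that $x\in F_{j(x)}$. Trimming makes the statistics of many witnesses nearly as large as those of any incidence.

**Lemma 2.** *Let $C$ be a witness set for any view. At most $g^2$ trims produce a view for which there are a set $C'\subseteq C$ with $P(C')\ge P(C)/\lambda$, and grid values $p$ and $(Y_t)_{t\in\mathcal T}$, with the following properties.*

1. *Every index $j$ has $\mu(F_j)\le p$, and every incidence has $d_t(x,j)\le Y_t$ for all $t$.*
2. *For every $x\in C'$, the pair $(x,j(x))$ is an incidence, and $d_t(x,j(x))\ge Y_t/\lambda$ for all $t$.*
3. *For every $x\in C'$ with $\mu(F_{j(x)})\ge n^{-10q}$, we have $\mu(F_{j(x)})\ge p/\lambda$.*

*Moreover, $p\le1$, $Y_0\ge1$, and $Y_t\le Y_0$ for all $t$.*

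Apply the lemma to $V$, with $C=U$ and any admissible map $j$. From now on, $F_j$, $G_t$ and $d_t$ refer to the trimmed view. Write $W=Y_0$. Note that $F_i\subseteq U$ for all $i\in J\cap S$.

Let $c_i=P(\{x\in C':j(x)=i\})$. Discarding the indices with $c_i<P(C')/(2n)$ loses at most half of $P(C')$. The remaining values of $c_i$ lie in $q+1$ intervals whose endpoints have ratio $\lambda$. Keep the indices in the interval of largest total mass, and call this set $S_1$. Put
$$
s=|S_1|,\qquad C_1=\{x\in C':j(x)\in S_1\},\qquad c=P(C_1).
$$
Then
$$
\frac{Mb}{\lambda^2}\le c\le Mb,\qquad \frac{c}{\lambda s}\le c_i\le\frac{\lambda c}{s}\quad(i\in S_1). \tag{2}
$$
Since $Mb\ge n^{-q-1}$, each $i\in S_1$ has $p\ge\mu(F_i)\ge c_i\ge n^{-q-3}$. Lemma 2 and (1) therefore give
$$
N(F_i)\gtrsim p\qquad(i\in S_1). \tag{3}
$$
Every point of $C_1$ lies in at least $W/\lambda$ sets, and the masses of the sets sum to at most $mp$. Hence
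$$
cW\lesssim mp. \tag{4}
$$

Call $t\in\mathcal T$ *active* if $t>0$ and $Y_t>0$. For active $t$, define
$$
L_t=\frac{tc}{p^2},\qquad \Delta_t=\frac{W}{Y_t}\ge1.
$$
The quantity $L_t$ measures the strength of the correlation at threshold $t$. Roughly a fraction $1/\Delta_t$ of the variables of a witness $x$ are correlated this strongly with $j(x)$.

For every $j$, we have $t\,|G_t(j)|\le\int_{F_j}d_t(x,j)\,d\mu(x)\le pY_t$. Together with (4), this gives
$$
|G_t(j)|\le\frac{pY_t}{t}\lesssim\frac{m}{L_t\Delta_t}. \tag{5}
$$

### 4.3 A result based on counting correlated pairs

Define $E=m/M^4$.

**Proposition 3.** *Assume **(A)**. There are an index $i\in S_1$ and active thresholds $t,t'$ such that*
$$
\frac{|G_t(i)\cap S_1|}{s}\gtrsim\frac{M}{L_t},\qquad \Delta_{t'}\lesssim E,\qquad \Delta_t\lesssim E^2L_{t'}.
$$

Since $\Delta_{t'}\ge1$, the middle inequality already gives $M\lesssim m^{1/4}$. The proposition also describes the case of near equality. If $E$ is close to $1$, then much of a witness lies in a single neighborhood at threshold $t'$. The next result limits how strong the correlation at such a threshold can be.

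### 4.4 A result for extremal views

**Proposition 4.** *Assume **(A)** and **(B)**. For every active $t$ and every $i\in J$,*
$$
L_t\lesssim\Delta_t^{\beta-1},\qquad \left(\frac{|G_t(i)\cap S_1|}{s}\right)^{\beta}\lesssim\frac1{L_t\Delta_t}.
$$

The first inequality comes from Condition and the second from Focus. Combining the two propositions gives
$$
M\lesssim E^{(\beta+1)(\beta-2)},
$$
which improves on $M\lesssim m^{1/4}$ by a polynomial factor. Theorem 1 is deduced from this in Appendix B.4.

## 5 Agnostic Learning of Disjunctions

Theorem 1 makes no assumption on the marginal distribution, so it applies to every reweighting of a sample. If the weights lie in $[0,1]$ and have average $\bar w$, reweighting increases the error of a disjunction by a factor of at most $1/\bar w$. Boosting can therefore continue until $\bar w$ falls to $n^{0.245}$ times the optimal error.

**Theorem 5.** *There are a constant $K$ and an algorithm with the following property. For every distribution $D$ on $\{0,1\}^n\times\{0,1\}$ and all $\epsilon,\delta\in(0,1)$, the algorithm runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and outputs a classifier $h$ such that, with probability at least $1-\delta$,*
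$$
\mathrm{err}_D(h)\le Kn^{0.245}\,\mathrm{opt}(D)+\epsilon.
$$
*If an adversary inspects the sample and replaces at most a fraction $\xi$ of it by arbitrary labeled examples, the bound holds with $\mathrm{opt}(D)+\xi$ in place of $\mathrm{opt}(D)$. The algorithm need not know either quantity.*

The second statement covers the malicious errors of Kearns and Li (1993) and the nasty noise of Bshouty et al. (2002). Complementing the labels and the literals gives the same theorem for conjunctions. Introducing a variable for every term or clause of width at most $k$ gives the following.

**Corollary 6.** *For every fixed $k$, the classes of $k$-DNF and $k$-CNF formulas can be learned agnostically in polynomial time with approximation ratio $O(n^{0.245k})$.*

## 6 Conclusions

Disjunctions can be learned agnostically in polynomial time, under every distribution, with approximation ratio $O(n^{0.245})$. In particular, an optimal error of $n^{-1/4}$ permits learning with vanishing error.

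The result is asymptotic. The constant $q$, and hence the degree of the running time, is very large, and we have not tried to optimize it. We also have no reason to think that $0.245$ is the best exponent. It remains open whether every fixed positive exponent can be achieved in polynomial time.

## References

P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. *COLT*, 2010.

A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.

X. Chen, S. Patel, and R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. Preprint, 2025.

E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017.

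E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. *APPROX*, 2023.

A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *COLT*, 2016.

I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025. arXiv:2504.15244.

V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *FOCS*, 2009.

J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.

D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *Journal of Machine Learning Research*, 2003.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

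M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.

M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.

D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *Journal of Discrete Algorithms*, 2007.

## Appendix A. Proper Learning

An instance of Red-Blue Set Cover consists of $n$ sets of red and blue elements. The task is to choose sets that cover all blue elements and as few red elements as possible. Chlamtáč et al. (2023) show, under the Dense-versus-Random conjecture, that no efficient algorithm has ratio $n^{1/4-\alpha}$ for a fixed $\alpha>0$. We read the conjecture as applying to randomized algorithms. The following standard reduction transfers this bound to proper learners.

Suppose a proper learner has ratio $\alpha(n)\le n$. Consider a feasible instance with $r$ red elements and optimum $r^*$. Represent each element by the indicator vector of the sets that contain it, and form the following weighted examples:

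- each red element has label $0$ and weight $1$;
- each blue element has label $1$ and weight $nr+1$;
- the zero vector has label $0$ and weight $nr+1$.

Normalize the weights, and run the learner with $\epsilon$ equal to half the normalized weight of a red element.

In unnormalized terms, the output has error at most $\alpha(n)r^*+1/2<nr+1$. It therefore classifies the zero vector correctly, so it contains no negated literal. It also covers every blue element. It is thus a feasible cover with at most $(\alpha(n)+1)r^*$ red elements.

Under the conjecture, then, no proper learner has ratio $O(n^{0.245})$. The conjecture is not used elsewhere in the paper.

## Appendix B. Proofs

We take $q$ large enough that each of the finitely many factors $\lambda^{O(1)}$ below is at most $n$. We then take $\lambda$ large enough to exceed each of the finitely many constants that depend only on $q$.

### B.1 Proof of Lemma 2

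Round every statistic up to the nearest element of $\mathcal T$, and call the resulting vector the *type* of the incidence. There are at most $g^{g+1}$ types. Deleting incidences cannot increase a statistic of a surviving incidence, because the sets $F_j$ and the neighborhoods $G_t(j)$ can only shrink.

We maintain a witness set and a vector of caps that bounds the statistics of all incidences. Initially every cap is $n$. Repeat the following step.

Partition the current witnesses by the type of $(x,j(x))$ in the current view, and keep a class of largest $P$-mass. If its type equals the vector of caps, stop. Otherwise, make this type the new vector of caps and trim. The retained witnesses survive the trim, and by monotonicity the new caps bound all statistics in the new view.

Each trim lowers at least one cap and raises none. There are therefore at most $(g+1)(g-1)<g^2$ trims. The final witness set retains a fraction at least $g^{-(g+1)g^2}\ge1/\lambda$ of the original mass.

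Let $p$ and $(Y_t)$ be the final caps. Property 1 holds by construction. The caps are also the rounded statistics of every final witness. Rounding preserves zero, and increases a number in $[n^{-10q},n]$ by a factor of at most $\lambda$. This gives properties 2 and 3. The last assertions follow by rounding the inequalities $\mu(F_j)\le1$, $d_0\ge1$ and $d_t\le d_0$. $\square$

### B.2 Proof of Proposition 3

All sets $F_j$ and $F_j\cap F_l$ of the trimmed view belong to the dictionary, since the trims followed by Condition$(l,0)$ form one round. We may therefore apply (1) to them.

**Step 1: a neighborhood with many relevant variables.** The function $\sum_{i\in S_1}\mathbf 1_{F_i}$ is supported on $U$, and $N(U)\le b$. By the Cauchy–Schwarz inequality and (3),
$$
\sum_{i,j\in S_1}\mu(F_i\cap F_j)\ \ge\ \int\Big(\sum_{i\in S_1}\mathbf 1_{F_i}\Big)^2dN\ \ge\ \frac1b\Big(\sum_{i\in S_1}N(F_i)\Big)^2\ \gtrsim\ \frac{s^2p^2}{b}.
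$$
Choose $i\in S_1$ such that $v:=\sum_{j\in S_1}\mu(F_i\cap F_j)\gtrsim sp^2/b$. The terms smaller than $v/(2s)$ contribute at most $v/2$. Every other term is at least $n^{-2q-7}$, because $p\ge n^{-q-3}$ and $b\le2$.

Round these other terms down to the grid, and choose the grid value $t$ that contributes most. Then $t\ge n^{-2q-8}$, and $\sigma:=|G_t(i)\cap S_1|$ satisfies $\sigma t\ge v/(2\lambda g)$. By (2),
$$
\frac{\sigma}{s}\gtrsim\frac{p^2}{bt}\gtrsim\frac{M}{L_t}. \tag{6}
$$
Since $t>0$ and $G_t(i)$ is nonempty, some incidence has $d_t(x,i)\ge1$. Hence $t$ is active, and the first assertion is proved.

For the rest of the proof, write $Y=Y_t$ and
$$
\Theta=\frac{Mct}{sp^2}.
$$

**Step 2: this neighborhood is large.** We show that
$$
\Delta_t\lesssim E\,\Theta. \tag{7}
$$
Apply Focus$(i,t)$. The resulting view has size $Z=|G_t(i)|$. By (2), its witness set $\{x\in C_1:j(x)\in G_t(i)\}$ has $P$-mass at least $\sigma c/(\lambda s)$.

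Apply Lemma 2 to this view. Denote the resulting sets by $F'_j$, the cap on their masses by $p'$, the cap on $d_0$ by $W'$, and the retained witnesses by $C_2$. The sets $F'_j$ occur at depth $k+2$, so they belong to the dictionary. We have $P(C_2)\ge\sigma c/(\lambda^2s)$. Counting incidences as in (4) gives
$$
\frac{\sigma c}{s}\,W'\lesssim Zp'. \tag{8}
$$

Consider the indices $j$ that are assigned $P$-mass at least $c/(2\lambda^2s)$ from $C_2$. Only $\sigma$ indices are assigned any mass, so those under consideration receive at least $\sigma c/(2\lambda^2s)$ in total. Each receives at most $\lambda c/s$, so there are at least $\sigma/(2\lambda^3)$ of them.

Each such index belongs to $S$ and has $\mu(F'_j)\ge n^{-10q}$. By Lemma 2 and (1), it has $N(F'_j)\gtrsim p'$. These sets lie in $U$, and no point lies in more than $W'$ of them. Consequently,
$$
\sigma p'\lesssim W'b. \tag{9}
$$

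Multiplying (8) and (9) and cancelling $p'W'$ gives $Z\gtrsim\sigma^2c/(sb)$. Now use $Z\le pY/t$ from (5), and $\sigma\gtrsim sp^2/(bt)$ from (6). We obtain
$$
Y\gtrsim\frac{sp^3c}{b^3t}.
$$
By (2) and (4),
$$
Y\Theta\ \gtrsim\ \frac{Mc^2p}{b^3}\ \gtrsim\ \frac{M^4p}{c}\ \gtrsim\ \frac{M^4W}{m}=\frac WE. \tag{10}
$$
This is (7).

**Step 3: many neighbors occur on misclassified examples.** For $l\in J$, let $\nu(l)=|G_t(l)\cap S_1|$, and let $\Gamma=\{l:\nu(l)\ge1\}$. Each $l\in\Gamma$ has $\mu(F_l\cap F_j)\ge t$ for some $j\in S_1$. By (1), it has $N(F_l\cap U)\ge t/3$. No point lies in more than $W$ sets, so
$$
|\Gamma|\le\frac{3bW}{t}. \tag{11}
$$

Call $l$ *light* if $\nu(l)\le\nu_0$, where
$$
\nu_0=\frac{2\lambda sp^2}{ct}=\frac{2\lambda M}{\Theta}.
$$
By symmetry and (5), $\sum_l\nu(l)=\sum_{j\in S_1}|G_t(j)|\le spY/t$. At most $cY/(2\lambda p)$ indices are therefore not light, and the masses of their sets sum to at most $cY/(2\lambda)$.

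Define
$$
\phi(x)=\big|\{(j,l):\ j\in S_1,\ l\in G_t(j),\ l\text{ is light},\ x\in F_j\cap F_l\}\big|.
$$
Each $x\in C_1$ lies in at least $Y/\lambda$ sets $F_l$ with $l\in G_t(j(x))$. Subtracting the contribution of the indices that are not light gives
$$
\int\phi\,d\mu\ \ge\ \int_{C_1}\phi\,dP\ \ge\ \frac{cY}{\lambda}-\frac{cY}{2\lambda}=\frac{cY}{2\lambda}.
$$
The function $\phi$ is a sum of indicators of dictionary sets of mass at least $t$. Thus (1) gives $\int\phi\,dN\ge cY/(6\lambda)$.

Since $\phi$ is supported on $U$, the set $H=\{x:\phi(x)\ge cY/(12\lambda b)\}$ satisfies
$$
\int_H\phi\,dN\ge\frac{cY}{12\lambda}. \tag{12}
$$
We record two facts about $H$.

First, a light index appears in at most $\nu_0$ of the pairs counted by $\phi(x)$. Every $x\in H$ therefore lies in at least
$$
r:=\frac{cY}{12\lambda b\,\nu_0}\ \gtrsim\ Y\Theta\ \gtrsim\ \frac WE \tag{13}
$$
sets $F_l$ with $l\in\Gamma$. The last inequality is (10).

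Second, $\phi\le Y\sum_{j\in S_1}\mathbf 1_{F_j}$. By (12), some $i'\in S_1$ satisfies
$$
a:=N(F_{i'}\cap H)\ge\frac{c}{12\lambda s}. \tag{14}
$$

**Step 4: the second threshold.** Let $t'$ be the largest grid value not exceeding $ar/(2|\Gamma|)$. To see that $t'>0$, note that
$$
r=\frac{c^2Yt}{24\lambda^2bsp^2}.
$$
The bounds $c\ge n^{-q-2}$, $t\ge n^{-2q-8}$, $Y\ge1$, $p\le1$, $b\le2$ and $s,|\Gamma|\le n$, together with (14), give $ar/(2|\Gamma|)\ge n^{-5q-20}\ge n^{-10q}$.

By (13),
$$
\sum_{l\in\Gamma}N(F_{i'}\cap H\cap F_l)\ge ar.
$$
The indices outside $G_{t'}(i')$ contribute at most $|\Gamma|t'\le ar/2$ to this sum. Some $x\in F_{i'}\cap H$ therefore has $d_{t'}(x,i')\ge r/2$. By property 1 of Lemma 2, $Y_{t'}\ge r/2$. So $t'$ is active, and (13) gives $\Delta_{t'}\lesssim E$. This is the second assertion.

Finally, (11), (13) and (14) give
$$
t'\gtrsim\frac cs\cdot\frac WE\cdot\frac{t}{bW}\gtrsim\frac{Mt}{sE},\qquad\text{and so}\qquad L_{t'}=\frac{t'c}{p^2}\gtrsim\frac{\Theta}{E}.
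$$
Substituting in (7) yields $\Delta_t\lesssim E^2L_{t'}$, which is the third assertion. $\square$

### B.3 Proof of Proposition 4

For $l\in J$, let $V_l$ be the result of applying Condition$(l,t)$ to the trimmed view. It is obtained from $V$ in one round.

Let $x\in C_1$. There are at least $Y_t/\lambda$ indices $l\in G_t(j(x))$ with $x\in F_l$. For each of them, $j(x)\in G_t(l)\cap S$ and $x\in F_{j(x)}\cap F_l$, so $x\in U(V_l)$. Hence
$$
\sum_{l\in J}P(U(V_l))\ge\frac{cY_t}{\lambda}.
$$
On the other hand, $U(V_l)\subseteq F_l\cap U$, and no point lies in more than $W$ sets. Since $W\ge1$,
$$
\sum_{l\in J}\Big(N(U(V_l))+n^{-k-2}\Big)\le W\,N(U)+n^{-k-1}\le Wb.
$$
Some $l$ therefore has $M(V_l)\ge cY_t/(\lambda Wb)\gtrsim M/\Delta_t$. The size of $V_l$ is $|G_t(l)|$. By **(B)** and (5),
$$
\Delta_t^{-\beta}\lesssim\frac{|G_t(l)|}{m}\lesssim\frac1{L_t\Delta_t}.
$$
This is the first inequality.

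For the second, let $V'$ be the result of applying Focus$(i,t)$ to the trimmed view, and let $\sigma=|G_t(i)\cap S_1|$. By (2), $P(U(V'))\ge\sigma c/(\lambda s)$. The denominator of $M(V')$ is at most $b$, so $M(V')\gtrsim M\sigma/s$. By **(B)** and (5),
$$
\Big(\frac\sigma s\Big)^\beta\lesssim\frac{|G_t(i)|}{m}\lesssim\frac1{L_t\Delta_t}.\qquad\square
$$

### B.4 Proof of Theorem 1

Let $S$ define a disjunction of error at most $n^{-0.245}$, and suppose for a contradiction that **(A)** holds. Applying it to $\mathcal X$ gives $P(\mathcal X)\ge(1-\tau)/2$. For large $n$, the initial view $V_0$ then has $P(U(V_0))\ge1/4$ and $N(U(V_0))\le n^{-0.245}$. Thus
$$
M(V_0)\ge n^{0.245}/8. \tag{15}
$$

Define the *score* of a view of size $m\ge1$, depth $k$ and gain $M$ to be
$$
M\,m^{-1/\beta}\,\lambda^{-k}.
$$
Choose $V$ of largest score among all such views of depth at most $q+1$. Since $1/\beta<0.2445$, inequality (15) shows that this score is at least $1$ for large $n$. In particular, $M\ge\lambda^k\ge1$.

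By **(A)**,
$$
P(U(V))\le\sum_{j\in J\cap S}P(F_j)\le m\big(N(U(V))+\tau\big).
$$
Since $\tau\le n^{-k-1}$, this gives $M\le m\le\lambda^q$, and hence $k\le q$. All nonempty views obtained from $V$ in one round were therefore included in the maximization, and empty views have gain zero. So **(B)** holds.

Take $i$, $t$ and $t'$ from Proposition 3. The first inequality of Proposition 4, applied at $t'$, gives
$$
\Delta_t\ \lesssim\ E^2L_{t'}\ \lesssim\ E^2\Delta_{t'}^{\beta-1}\ \lesssim\ E^{\beta+1}. \tag{16}
$$
The first inequality of Proposition 3 and the second of Proposition 4 give $(M/L_t)^\beta\lesssim1/(L_t\Delta_t)$. Applying the first inequality of Proposition 4 at $t$, we get
$$
M^\beta\ \lesssim\ \frac{L_t^{\beta-1}}{\Delta_t}\ \lesssim\ \Delta_t^{(\beta-1)^2-1}=\Delta_t^{\beta(\beta-2)}. \tag{17}
$$
Together, (16) and (17) yield $M\lesssim E^{(\beta+1)(\beta-2)}$.

Now
$$
(\beta-4)(\beta+1)(\beta-2)=0.09\cdot5.09\cdot2.09<1.
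$$
Since $M\ge1$, it follows that $E\gtrsim M^{\beta-4}$, and so $m=EM^4\gtrsim M^\beta$.

The score of $V$ is therefore at most $\lambda^{K_1}$, for an absolute constant $K_1$ that does not depend on $q$. The score of $V_0$ is no larger, so
$$
M(V_0)\le n^{1/\beta+K_1/q}.
$$
Choose $q$ large enough that $1/\beta+K_1/q\le0.2449$. This contradicts (15) for large $n$. $\square$

### B.5 Proof of Theorem 5

Make the reductions of Section 1.1, which affect only the constant $K$. Assume without loss of generality that $1/\epsilon$ is an integer. Put $\alpha=n^{0.245}$ and $\rho=\tau\epsilon$. Let $\widehat D$ be the empirical distribution of the observed sample, and let $\widehat{\mathrm{opt}}$ be the smallest error of a monotone disjunction under $\widehat D$. Write $\bar y=2y-1$ and $w(u)=\min\{1,\max\{0,1-u\}\}$.

Start with $f=0$, and repeat the following steps.

1. Give the example $(x,y)$ weight $w(\bar yf(x))$, and let $\bar w$ be the average weight. If $\bar w\le\epsilon$, stop.
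2. Normalize the weights to obtain a distribution with measures $P$, $N$ and $\mu$. Search $\mathcal A(\mu)$ for a set $A$ with $|P(A)-N(A)|>\tau$. If there is none, stop.
3. Replace $f$ by $f+\rho\,\mathrm{sign}(P(A)-N(A))\,\mathbf 1_A$.

Output $h=\mathbf 1_{\{f>0\}}$.

**Running time.** Let $\psi(u)=\int_u^\infty w(z)\,dz$ and $\Psi(f)=\mathbb E_{\widehat D}\,\psi(\bar yf(x))$. Then $\Psi\ge0$ and $\Psi(0)=1/2$. Since $w$ is $1$-Lipschitz,
$$
\psi(u+z)\le\psi(u)-w(u)z+z^2/2.
$$
Each update thus lowers $\Psi$ by at least $\rho\bar w\tau-\rho^2/2\ge\rho^2/2$. There are at most $\rho^{-2}$ updates. All weights are multiples of $\rho$, so every step can be carried out exactly in polynomial time.

**Empirical error.** A misclassified example has weight $1$, so $\mathrm{err}_{\widehat D}(h)\le\bar w$. Under the reweighted distribution, some monotone disjunction has error at most $\widehat{\mathrm{opt}}/\bar w$. If the algorithm stops in step 2, Theorem 1 implies $\widehat{\mathrm{opt}}/\bar w>1/\alpha$. For either way of stopping,
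$$
\mathrm{err}_{\widehat D}(h)\le\max\{\epsilon,\ \alpha\,\widehat{\mathrm{opt}}\}. \tag{18}
$$

**Generalization.** The output is determined by at most $\rho^{-2}$ signed sets, each described by $O(n^2)$ bits. It therefore belongs to a class $\mathcal H$ that does not depend on the sample and satisfies $\log|\mathcal H|=O(n^2\rho^{-2})$.

By Hoeffding's inequality and a union bound, a sample of size
$$
O\!\left(\frac{n^2}{\epsilon^2}\Big(n^2\rho^{-2}+\log\frac1\delta\Big)\right)
$$
has the following property with probability at least $1-\delta$. Before any corruption, the empirical errors of all members of $\mathcal H$, and of a fixed optimal disjunction, are within $\epsilon/n$ of their true errors.

Replacing a fraction $\xi$ of the sample changes each empirical error by at most $\xi$. Hence $\widehat{\mathrm{opt}}\le\mathrm{opt}(D)+\xi+\epsilon/n$, and (18) gives
$$
\mathrm{err}_D(h)\le\alpha\big(\mathrm{opt}(D)+\xi\big)+\xi+2\epsilon.
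$$
Replacing $\epsilon$ by $\epsilon/2$ and adjusting $K$ proves both statements. $\square$
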